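\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Possible Tails of a Matrix Contraction Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the matrix contraction process of Wilkinson and Grant, a random matrix product with a positive Lyapunov exponent is reset whenever its norm $\epsilon$ reaches unity. They proposed that small values of $\epsilon$ follow a power-law, corrected by a power of $L=\ln(1/\epsilon)$. We ask which corrections can actually occur when the factors and their inverses are bounded.

For irreducible ensembles, the tail is comparable to a supermultiplicative function of $L$ with uniform exponential decay. We show that this is almost the only restriction. For a small resetting value, every such function, multiplied by $L^{-2}$, is realised up to constants by four $3\times3$ matrices, and also by a compact family of $2\times2$ matrices. In contrast, for ensembles which can be made triangular we prove a dichotomy, assuming neither symmetry nor a density: the correction either lies between two powers of $L$, or has the form $\exp(-L^{1/3+o(1)})$. A finite system of linear inequalities decides which case occurs.
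\end{abstract}

\section{Introduction}
\label{sec:1}

Take a product of independent copies of a positive random number $a$, bounded away from zero and infinity, and suppose that it tends to grow but can also shrink. Restart it from $\epsilon_0<1$ whenever it reaches unity. The stationary probability of finding it below ${\rm e}^{-L}$ is then comparable to ${\rm e}^{-\alpha L}$, where $\alpha>0$ solves $\langle a^{-\alpha}\rangle=1$ (angular brackets denote expectation). This is the Cram\'er--Lundberg estimate, and its relevance to chaotic dynamics is discussed in \cite{Gui+16}.

Wilkinson and Grant \cite{Wil+18} introduced a matrix version. Let ${\bf a}_1,{\bf a}_2,\ldots$ be independent real $M\times M$ matrices with law $\nu$, and put
\begin{equation}
{\bf A}_n={\bf a}_n\cdots{\bf a}_1,\qquad
\epsilon_n=\epsilon_0\|{\bf A}_n\|_{\rm F}/\sqrt M .
\end{equation}
Here $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|\cdot\|$ will be the operator norm. The product is restarted at the first time $\tau$ at which $\epsilon_n\ge1$. The stationary probability that $\epsilon\le{\rm e}^{-L}$ is
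\begin{equation}
\label{eq:F}
F(L)=\frac{1}{\langle\tau\rangle}\sum_{n\ge0}{\mathbb P}(n<\tau,\ \epsilon_n\le{\rm e}^{-L}).
\end{equation}
It is argued in \cite{Wil+18} that the density of $\epsilon$ behaves like $(\ln 1/\epsilon)^\mu\epsilon^\gamma$. In integrated form this reads
\begin{equation}
\label{eq:WG}
F(L)\asymp L^\mu{\rm e}^{-\alpha L},\qquad \alpha=\gamma+1,
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants for large $L$. For an isotropic two-dimensional flow they found $\mu=0$ or $-\frac32$, and they left other classes of matrix open.

We consider the inverse question: \emph{which functions can be the tail $F$ of a matrix contraction process?} Heavy-tailed factors could put a correction in by hand, so we assume throughout that
\begin{quote}
(A) the support of $\nu$ is a compact subset of ${\rm GL}_M({\mathbb R})$, the leading Lyapunov exponent $\lambda$ is positive, and with positive probability $\|{\bf A}_n\|<1$ for some $n<\tau$.
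\end{quote}
Without the last condition, $F(L)$ vanishes for large $L$.

The ensemble is \emph{irreducible} if its matrices have no common non-zero proper invariant subspace, and \emph{strongly irreducible} if they preserve no finite union of such subspaces. We call a non-increasing function $\Phi:[0,\infty)\to(0,1]$ \emph{admissible} if $\Phi(0)=1$ and, for some $C,s>0$,
\begin{equation}
\label{eq:adm}
\Phi(L)\Phi(L')\le\Phi(L+L')\le C{\rm e}^{-sL'}\Phi(L)\qquad(L,L'\ge0).
\end{equation}

\begin{theorem}
\label{th:1}
If $\nu$ is irreducible and {\rm (A)} holds, then $F\asymp\Phi$ for some admissible $\Phi$. In particular $\alpha=-\lim L^{-1}\ln F(L)$ exists in $(0,\infty)$, and $F(L)\le C{\rm e}^{-\alpha L}$.
\end{theorem}

This simple constraint excludes $\mu>0$. Our first main result says that it excludes little else.

\begin{theorem}
\label{th:2}
Let $\Phi$ be admissible and let $\kappa>1$. There is a law supported on four $3\times3$ matrices, and also a compactly supported law on $2\times2$ matrices, which is strongly irreducible and, for all sufficiently small $\epsilon_0$, satisfies {\rm (A)} and
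\begin{equation}
F(L)\asymp L^{-\kappa}\Phi(L).
\end{equation}
\end{theorem}

For example, $\Phi(L)=\exp[-\alpha L-\phi(L)]$ is admissible for every $\alpha>0$ and every increasing concave $\phi$ with $\phi(0)=0$. We can take $\phi(L)=L^{0.99}$, or make $\phi$ exceed any prescribed function which is $o(L)$, while itself remaining $o(L)$. Thus even with four matrices the local exponent $-L^{-1}\ln F(L)$ may converge arbitrarily slowly. The construction also shows that $\gamma$ can be a discontinuous function of the matrix elements.

Our second main result says that this freedom disappears for triangular matrices, although (\ref{eq:WG}) can still fail.

\begin{theorem}
\label{th:3}
Suppose that {\rm (A)} holds and that the matrices in the support of $\nu$ can be made simultaneously triangular over ${\mathbb C}$. Define $\alpha$ by {\rm (\ref{eq:alpha})} below. Then there are $c,C>0$ such that, for all large $L$, either
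\begin{equation}
\label{eq:poly}
L^{-C}\le{\rm e}^{\alpha L}F(L)\le C
\end{equation}
or
\begin{equation}
\label{eq:str}
\exp\left(-CL^{1/3}\right)\le{\rm e}^{\alpha L}F(L)\le\exp\left(-\frac{cL^{1/3}}{(\ln L)^{2/3}}\right).
\end{equation}
The second alternative holds exactly when the ensemble is degenerate in the sense of section \ref{sec:4.2}. Both alternatives occur.
\end{theorem}

Much more is known about the opposite problem of large norms when $\lambda<0$. There the tail is a pure power-law for strongly irreducible proximal ensembles, under moment conditions \cite{Kes73,GLP16}, and logarithmic factors arise for triangular ones \cite{DM21}. For small norms, precise large deviation estimates are available when the tilting parameter is close to zero \cite{XGL19}, and small-ball asymptotics for Gaussian products are studied in \cite{Tia26}. Discontinuity of the smallest possible growth rate of a product is analysed in \cite{BM15}.

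The closest precedent for theorem \ref{th:3} is the dichotomy of Varopoulos \cite{Var96}; see also \cite{Ale92}. For symmetric random walks with a regular density on a connected amenable Lie group, the return density decays either polynomially or like $\exp(-n^{1/3})$, according to a convexity condition on the roots. We borrow from that theory the idea of confining the diagonal to a cone or a box. Here the law may be asymmetric or atomic, and the set of matrices of small norm is not compact in the group. This changes the criterion, and it calls for a different argument to exclude cancellations. Theorem \ref{th:2} adapts two older ideas: storing a sequence in the digits of a real parameter, as in Rabin's probabilistic automata \cite{Rab63}, and the regime in which a random walk reaches a distant level by one large jump \cite{BD96}.

Below, $c$ and $C$ denote positive constants which may depend on the ensemble and on $\epsilon_0$, and may change from line to line.

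\section{Constraints on the tail}
\label{sec:2}

Define
\begin{equation}
u(L)={\mathbb P}\left(\|{\bf A}_n\|\le{\rm e}^{-L}\ \mbox{for some}\ n<\tau\right),\qquad L\ge0 .
\end{equation}
If $\|{\bf A}\|\le1$ then $\|{\bf A}'{\bf A}\|_{\rm F}\le\|{\bf A}'\|_{\rm F}$. Factors which avoid resetting when started from the identity therefore also avoid it when started from ${\bf A}$. Stopping at the first time $n_L$ with $\|{\bf A}_n\|\le{\rm e}^{-L}$ gives
\begin{equation}
\label{eq:super}
u(L+L')\ge u(L)u(L') .
\end{equation}
By (A), it follows that $u(L)\ge c\,{\rm e}^{-CL}$. Since $\epsilon_n\le\|{\bf A}_n\|$, we also have $F\ge u/\langle\tau\rangle$. None of this requires irreducibility.

Now let $\nu$ be irreducible. Then every stationary measure on projective space has mean logarithmic expansion $\lambda$ \cite{FK83}. By compactness, $n^{-1}\langle\ln|{\bf A}_n\xi|\rangle\to\lambda$ uniformly over unit vectors $\xi$. Fix $n$ for which these averages are at least $\lambda/2$. For small $s>0$ we then have $\sup_\xi\langle|{\bf A}_n\xi|^{-s}\rangle<1$, and iteration gives $\langle|{\bf A}_k\xi|^{-s}\rangle\le C{\rm e}^{-ck}$ for all $k$. Hence, for every non-zero matrix ${\bf g}$ and every real $y$,
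\begin{equation}
\label{eq:escape}
\sum_{k\ge0}{\mathbb P}\left(\|{\bf A}_k{\bf g}\|\le{\rm e}^{-y}\|{\bf g}\|\right)\le C{\rm e}^{-sy}.
\end{equation}
In particular $\langle\tau\rangle<\infty$. The inverses of the factors are bounded, so $\|{\bf A}_{n_L}\|\ge c\,{\rm e}^{-L}$. Applying (\ref{eq:escape}) at time $n_L$ gives
\begin{equation}
\sum_n{\mathbb P}\left(n<\tau,\ \|{\bf A}_n\|\le{\rm e}^{-L-L'}\right)\le C{\rm e}^{-sL'}u(L).
\end{equation}
This shows that $u$ is admissible. It also gives $F(L)\le Cu(L-C)$, which is at most a constant times $u(L)$ by (\ref{eq:super}). Thus $F\asymp u$. Fekete's lemma, applied to the subadditive function $-\ln u$, completes the proof of theorem \ref{th:1}.

\section{Prescribing the tail}
\label{sec:3}

\subsection{Principles of the construction}
\label{sec:3.1}

Given $\Phi$ and $\kappa$, choose $b\ge5$ so large that $Cb^{-s}\le1/10$ in (\ref{eq:adm}), and set $f(k)=(1+k)^{-\kappa}\Phi(k\ln b)$. With $\eta=f(1)$, equation (\ref{eq:adm}) and $\kappa>1$ give
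\begin{equation}
\label{eq:f}
\eta\le\frac{f(k+1)}{f(k)}\le\frac1{10},\qquad
\sum_{i=0}^kf(i)f(k-i)\le Cf(k).
\end{equation}
Since $F$ is monotone, it is enough to achieve $F(k\ln b)\asymp f(k)$.

We represent a finite positive measure $m$ on $[0,1]$ by the vector of its moments of orders $0,\ldots,M-1$. The length of this vector is comparable to the mass $|m|$. A non-constant affine map of $[0,1]$ into itself acts on moments by an invertible matrix and conserves mass.

Let $q$ be a polynomial of degree $M-1$, non-negative on $[0,1]$, and let $z_*\in[0,1]$ satisfy $q(z_*)=1$. Write $m(q)=\int q\,{\rm d}m$. We use one further matrix ${\bf E}$, whose powers are
\begin{equation}
\label{eq:E}
{\bf E}^nm=b^{-n}\left[m+(b^{2n}-1)\,m(q)\,\delta_{z_*}\right].
\end{equation}
Its eigenvalues are $b$ and $1/b$. A long run of ${\bf E}$ reduces the mass only if $m$ is concentrated very close to the zero of $q$. We shall control the probability that the affine maps bring it there.

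\subsection{Description of the ensembles}
\label{sec:3.2}

Each factor is ${\bf E}$ with probability $\frac12$, a \emph{marker} with probability $p\le\frac1{10}$, and otherwise a \emph{digit}. Markers and digits are affine maps. We choose $p$ last, and until then all constants are independent of it.

For $M=3$, put $\psi_i(z)=z/b+2i/5$ for $i=0,1,2$. The marker is $\psi_2$. The digits are $\psi_0$ and $\psi_1$, with probabilities $p_0=\frac12-p-\eta\ge\frac3{10}$ and $p_1=\eta$. For a binary sequence $\omega$ let
\begin{equation}
\tilde f(k)=\prod_{i=1}^k\frac{p_{\omega_i}}2 .
\end{equation}
Choose $\omega_{k+1}=0$ if $\tilde f(k)\le f(k)$, and $\omega_{k+1}=1$ otherwise. By (\ref{eq:f}) the ratio $\tilde f/f$ then stays in $[\eta,1/\eta]$. Define
\begin{equation}
y_j=\lim_{k\to\infty}\psi_{\omega_{j+1}}\circ\cdots\circ\psi_{\omega_k}(0),\qquad x=\psi_2(y_0),
\end{equation}
so that $0\le y_j\le\frac12$ and $\frac45\le x\le\frac9{10}$. We take $q(z)=(z-x)^2/(1-x)^2$ and $z_*=1$. In a sequence of factors, the \emph{depth} of a marker is the largest $j$ such that the $j$ factors before it, read backwards in time, are $\psi_{\omega_1},\ldots,\psi_{\omega_j}$.

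For $M=2$ there is one digit, $\psi_0(z)=z/b^2$, with probability $p_0=\frac12-p$. The markers are the maps $z\mapsto1-(z+b^{-2h})/4$, where the random integer $h\ge0$ satisfies ${\mathbb P}(h\ge k)=(2/p_0)^kf(k)$. This decreases to zero by (\ref{eq:f}). We take $q(z)=2(1-z)$, $z_*=\frac12$ and $\tilde f=f$. The depth of a marker is the smaller of $h$ and the number of digits immediately before it.

In both cases a \emph{pattern of size} $k\ge0$ consists of $k$ digits, then a marker of depth at least $k$, then $k$ factors ${\bf E}$. It occurs at a given place with probability $p\tilde f(k)$.

Both ensembles are strongly irreducible. Otherwise some non-zero proper subspace would be invariant under the $k$th powers of all the factors, for some $k\ge1$. The commutator of $\psi_0^k$ with the $k$th power of a marker is a non-zero translation, which acts on moments as a single Jordan block. Each of its non-zero proper invariant subspaces contains the last basis vector and lies in the hyperplane of zero mass. However, ${\bf E}^k$ maps that vector out of this hyperplane, because $q$ has degree $M-1$.

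\subsection{Evolution of the mass}
\label{sec:3.3}

Let $z_0=\frac35$ if $M=3$, and $z_0=\frac12$ if $M=2$. Digits map $[0,1]$ into $[0,z_0]$, where $q\ge1$. Markers map it into $[z_0,1]$, which contains $z_*$. After a factor ${\bf E}$, at least half of the mass lies in $[z_0,1]$, as one sees by applying (\ref{eq:E}) to each point mass.

Start from $\delta_{z_*}$. We claim that just after a marker of depth $j$,
\begin{equation}
\label{eq:depth}
\textstyle\frac18b^{-2j-2}|m|\le m(q)\le4b^{-2j}|m| ,
\end{equation}
and that the upper bound holds for any initial measure.

For $M=3$, the last $j+1$ factors send $y_j$ to $x$ and multiply distances by $b^{-j-1}$. This gives the upper bound. Just before these factors, at least half of the mass was at distance at least $\frac1{10}$ from $y_j$. Indeed, if the preceding factor was the wrong digit, then all of the mass was at distance at least $\frac15$. In every other case, including the start of the sequence, half of it was in $[\frac35,1]$. This gives the lower bound.

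For $M=2$ the upper bound is immediate, and so is the lower bound when $j=h$. If $j<h$, then half of the mass was in $[\frac12,1]$ before the last $j$ digits, and (\ref{eq:depth}) follows again.

Now consider a maximal run of $n$ factors ${\bf E}$. If it follows a digit or begins the sequence, then $m(q)\ge|m|$, so it multiplies the mass by at least $b^n$. If it follows a marker of depth $j$, then by (\ref{eq:E}) and (\ref{eq:depth}) the multiplier is at least $b^{-n}$, and at least $b^{n-2j-4}$ when $n>j$. With $k=\min(n,j)$, it is always at least $b^{-(k+4)}b^{n-k}$.

Attach to each marker its pattern of this size $k$, allowing $n=0$. These patterns are disjoint. Every finite sequence of factors is therefore cut into pieces of three types, to which we give scores:
\begin{itemize}
\item a pattern of size $k$ scores $k+4$;
\item a remaining factor ${\bf E}$ scores $-1$;
\item a remaining digit scores $0$.
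\end{itemize}
We have shown that
\begin{equation}
\label{eq:score}
\|{\bf A}_n\|\ge c\,b^{-(\rm total\ score)}.
\end{equation}
Since $\tilde f(k)\le4^{-k}$, the expected total score of $n$ factors is at most $n[-\frac12+p\sum_k(2k+4)4^{-k}]$. Hence $\lambda>0$ when $p$ is small.

\subsection{Estimate for the tail}
\label{sec:3.4}

The probability of a sequence is the product of the probabilities of its pieces. Summing over all sequences of pieces gives
\begin{equation}
\label{eq:union}
\sum_n{\mathbb P}(\mbox{total score of $n$ factors}\ge N)\le\sum_{r\ge0}\rho^{*r}\left([N,\infty)\right),
\end{equation}
where
\begin{equation}
\textstyle\rho=(\frac12-p)\delta_0+\frac12\delta_{-1}+p\sum_{k\ge0}\tilde f(k)\delta_{k+4}.
\end{equation}
Extend $f$ to negative integers by $f(N)=2^{-N}$. Then $\eta\le f(N+1)/f(N)\le\frac12$ for all $N$. We also have $\sum_{k\ge0}f(k)f(N-k)\le Cf(N)$ for all $N$: the terms with $k\le N$ are covered by (\ref{eq:f}), and the others are dominated by a geometric series of ratio $\frac15$. Therefore
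\begin{equation}
\sum_k\rho(k)f(N-k)\le\left(\frac12+\frac14+Cp\right)f(N)\le\frac78f(N)
\end{equation}
once $p$ is small enough. We now fix $p$. Since $f(N)\ge1$ for $N\le0$, iteration gives $\rho^{*r}([N,\infty))\le(7/8)^rf(N)$. Equations (\ref{eq:F}), (\ref{eq:score}) and (\ref{eq:union}) then yield $F(N\ln b)\le Cf(N)$.

For the lower bound, suppose that the sequence begins with a pattern of size $k$. By (\ref{eq:E}) and (\ref{eq:depth}), the image of every $\delta_z$ has mass at most $5$ throughout the pattern, and at most $5b^{-k}$ at its end. The moment vectors of point masses span ${\mathbb R}^M$, so the same bounds hold for the norm of the product, up to a constant. For small $\epsilon_0$ there is no reset and the final value of $\epsilon$ is at most $b^{-k}$. Thus $F(k\ln b)\ge p\tilde f(k)/\langle\tau\rangle\ge cf(k)$, which proves theorem \ref{th:2}.

Finally, take $M=3$ and replace every $\omega_i$ with $i>K$ by $0$. This changes only ${\bf E}$, by $O(b^{-K})$. The proofs of irreducibility, of $\lambda>0$ and of the lower bound still apply, and they give $F(k\ln b)\ge c(3/20)^k$. Before the change we had $F(k\ln b)\le C10^{-k}$. An arbitrarily small perturbation therefore lowers $\gamma$ by at least $\ln(3/2)/\ln b$.

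\section{Triangular ensembles}
\label{sec:4}

\subsection{Making a change of basis}
\label{sec:4.1}

We turn to theorem \ref{th:3}. A change of basis alters norms by bounded factors, so we may calculate with complex upper triangular matrices. Let $\Gamma$ be the group generated by the support of $\nu$. Let $G$ and $N$ be the Zariski closures of $\Gamma$ and of its commutator subgroup $[\Gamma,\Gamma]$.

A closed triangular group such as $G$ is the semidirect product of its unipotent subgroup $U$ and a diagonalisable group $T$ (see chapter 16 of \cite{Mil17}). After a triangular change of basis, $T$ is diagonal. Since $G/N$ is abelian, the Lie algebra of $N$ has a linear complement in that of $U$ which commutes with $T$. Let $\zeta({\bf a})$ be the component of $\log[{\bf a}\,{\rm diag}({\bf a})^{-1}]$ in this complement. Then
\begin{equation}
\label{eq:factor}
{\bf a}={\bf n}({\bf a})\,{\bf c}({\bf a}),\qquad
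{\bf c}({\bf a})={\rm e}^{\zeta({\bf a})}{\rm diag}({\bf a}),\qquad {\bf n}({\bf a})\in N .
\end{equation}
These factors and their inverses are bounded on the support. A product of $n$ of the unipotent matrices ${\rm e}^{\pm\zeta({\bf a})}$ has norm at most $Cn^M$.

Let ${\cal B}$ be the linear span of $N$, which is also the span of $[\Gamma,\Gamma]$. It is an algebra, stable under conjugation by $G$, and ${\cal B}={\mathbb C}{\bf I}+{\cal J}$ with ${\cal J}$ strictly triangular.

The diagonal entries are characters of $G$. Label the distinct ones $\chi_i$, and let $e_i$ project onto the coordinates carrying $\chi_i$. Each $e_i$ commutes with every ${\bf c}({\bf a})$. We call a sequence of labels $(i_0,\ldots,i_k)$ a \emph{chain} if
\begin{equation}
e_{i_k}{\cal B}\,e_{i_{k-1}}\cdots e_{i_1}{\cal B}\,e_{i_0}\ne0 .
\end{equation}
The algebra ${\cal B}$ is a sum of eigenspaces for conjugation by $T$. For ${\bf x}\in{\cal B}$ we thus have $e_j{\bf x}e_i={\bf x}'e_i$, where ${\bf x}'\in{\cal B}$ is the component of ${\bf x}$ with character $\chi_j/\chi_i$. Consequently, deleting a label from a chain gives a chain. So does repeating a label, because ${\bf I}\in{\cal B}$.

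\subsection{The exponent and the criterion}
\label{sec:4.2}

Put $X^i=\ln|\chi_i({\bf a})|$. For triangular matrices $\lambda=\max_i\langle X^i\rangle$ \cite{FK83}, so $\langle\tau\rangle<\infty$. With $\Lambda(t)=\ln\langle{\rm e}^{-t\cdot X}\rangle$, define
\begin{equation}
\label{eq:alpha}
\alpha=\max\Big\{\sum_it_i\ :\ t_i\ge0,\ \Lambda(t)\le0\Big\}.
\end{equation}
This set of $t$ is compact, because by (A) some product has all its eigenvalues inside the unit circle. It contains points with $\Lambda(t)<0$, because $\lambda>0$.

Fix a maximiser $t$. The Kuhn--Tucker conditions give $\Lambda(t)=0$ and a number $v>0$ such that $\partial_i\Lambda(t)\ge v$, with equality when $t_i>0$. Let ${\mathbb Q}$ be the measure under which the factors are independent with law ${\rm e}^{-t\cdot X}\nu$, and put
\begin{equation}
\fl S_n=\frac1\alpha\sum_it_i\ln|\chi_i({\bf A}_n)|,\qquad
Z^i_n=\ln|\chi_i({\bf A}_n)|-S_n,\qquad
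\Delta_n=\ln\|{\bf A}_n\|-S_n .
\end{equation}
Then $\Delta_n\ge0$, and for events determined by the first $n$ factors
\begin{equation}
\label{eq:tilt}
\frac{{\rm d}{\mathbb P}}{{\rm d}{\mathbb Q}}={\rm e}^{\alpha S_n}=\|{\bf A}_n\|^\alpha{\rm e}^{-\alpha\Delta_n}.
\end{equation}
Under ${\mathbb Q}$ the walk $S_n$ has drift $-v$, so it spends a bounded expected time in each unit interval. Hence
\begin{equation}
\label{eq:upper}
F(L)\le\sum_n\left\langle{\rm e}^{\alpha S_n};\ S_n\le C-L\right\rangle_{\mathbb Q}\le C{\rm e}^{-\alpha L}.
\end{equation}

Each walk $Z^i$ has zero or negative drift under ${\mathbb Q}$. Call $i$ \emph{neutral} if the drift is zero; this includes every $i$ with $t_i>0$. Let $Z$ be the vector of the neutral $Z^i$, and let $W$ be the real linear span of its possible steps. Consider the polyhedral cone
\begin{equation}
\label{eq:cone}
\fl{\cal K}=\left\{(x,x')\in W\times W\ :\ x_i+x'_j\le0\ \mbox{for all chains $(i,j)$ of neutral labels}\right\}.
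\end{equation}
Call such a chain $(i,j)$ \emph{rigid} if $x_i+x'_j=0$ throughout ${\cal K}$. We say that the ensemble is \emph{degenerate} if there is a chain $(i,k,j)$ of neutral labels such that $(i,j)$ is rigid and $|\chi_k|\ne|\chi_i|$ as functions on $G$. For example, one may have $k=j$.

\subsection{An upper bound for the norm}
\label{sec:4.3}

Given a chain and integer times $0=s_0\le s_1\le\cdots\le s_{k+1}=n$, define the \emph{weight}
\begin{equation}
\label{eq:weight}
\sum_{r=0}^k\left(Z^{i_r}_{s_{r+1}}-Z^{i_r}_{s_r}\right)
=Z^{i_k}_n+\sum_{r=1}^k\left(Z^{i_{r-1}}_{s_r}-Z^{i_r}_{s_r}\right).
\end{equation}
We claim that for $n\ge2$
\begin{equation}
\label{eq:LPP}
\Delta_n\le C\ln n+(\mbox{the largest weight of a chain with $k<M$}).
\end{equation}
To see this, write ${\bf n}({\bf a}_s)={\bf I}+{\bf y}_s$ with ${\bf y}_s\in{\cal J}$, and expand the product of the factors (\ref{eq:factor}). Only terms with fewer than $M$ of the ${\bf y}_s$ survive, and there are at most $Cn^M$ of these. In each term, insert $\sum_ie_i={\bf I}$ into every stretch of factors ${\bf c}$. The matrices ${\rm e}^\zeta$ commute with the $e_i$ and normalise ${\cal B}$, so a term vanishes unless its labels form a chain. In that case its norm is at most $n^C\exp(S_n+{\rm weight})$. This proves (\ref{eq:LPP}).

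\subsection{Lower bounds for the tail}
\label{sec:4.4}

Let $R_n=\ln n$ in the non-degenerate case and $R_n=n^{1/3}$ in the degenerate case.

\begin{lemma}
\label{lem:tube}
For large $n$, with ${\mathbb Q}$-probability at least ${\rm e}^{-CR_n}$, every chain of at most $M$ neutral labels has weight at most $CR_n$ for all choices of times.
\end{lemma}

\noindent{\em Proof.} We use the following consequence of Donsker's theorem, the full support of Wiener measure, and the Arzel\`a--Ascoli theorem. Given $K,\delta>0$, there are $c>0$ and $m_0$ such that, for every $m\ge m_0$ and every $K$-Lipschitz path $\xi:[0,1]\to W$ with $\xi(0)=0$,
\begin{equation}
\label{eq:steer}
{\mathbb Q}\left(\max_{s\le m}|Z_s-\sqrt m\,\xi(s/m)|\le\delta\sqrt m\right)\ge c .
\end{equation}
In the degenerate case, cut $[0,n]$ into $O(n^{1/3})$ intervals of length about $n^{2/3}$. On each, use (\ref{eq:steer}) to steer $Z$ back towards the origin. Then $|Z_s|\le Cn^{1/3}$ throughout, as required.

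In the non-degenerate case, choose $(x,x')\in{\cal K}$ with $x_i+x'_j<0$ for every non-rigid chain $(i,j)$. Put $h=\sqrt{n/2}$, and take as target the path
\begin{equation}
z(s)=\left\{\begin{array}{ll}\sqrt s\,x,& s\le n/2,\\ hx+(h-\sqrt{n-s})\,x',\quad& s\ge n/2 .\end{array}\right.
\end{equation}
Cut $[0,n]$ at the integers nearest to $n/2,n/4,\ldots$ and at their mirror images, stopping when the two end intervals have length of order $m_0$. On an inner interval of length $m$, the slope of $z$ is $O(m^{-1/2})$. There we use (\ref{eq:steer}) to follow the increments of $z$, plus a linear term which removes the error left by the preceding inner interval. The end intervals contribute bounded errors. There are $O(\ln n)$ intervals, so with probability at least $n^{-C_\delta}$
\begin{equation}
\label{eq:tube}
|Z_s-z(s)|\le C\delta\sqrt{\min(s,n-s)}+C_\delta\qquad(0\le s\le n),
\end{equation}
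where $C$ does not depend on $\delta\le1$.

Fix a neutral chain and its times. Call the switch at $s_r$ \emph{genuine} if $|\chi_{i_{r-1}}|\ne|\chi_{i_r}|$. The other switches contribute nothing to the right side of (\ref{eq:weight}), either for $Z$ or for $z$. Let $s^*$ be the largest value of $\min(s_r,n-s_r)$ over genuine switches, or zero if there are none. By (\ref{eq:tube}), the weights computed from $Z$ and from $z$ differ by at most $C\delta\sqrt{s^*}+C_\delta$.

Let $\theta_r$ be the fraction of the first straight segment of $z$ which is traversed while the label is $i_r$. Let $\theta'_r$ be the corresponding fraction of the second segment. The weight computed from $z$ is
\begin{equation}
h\sum_{r\le r'}\theta_r\theta'_{r'}\,(x_{i_r}+x'_{i_{r'}}),
\end{equation}
and no term is positive. Suppose that a genuine switch lies between $i_r$ and $i_{r'}$. Then $(i_r,i_{r'})$ is not rigid, since otherwise one of the two labels at that switch would make the ensemble degenerate. For the switch which defines $s^*$, such pairs have $\sum\theta_r\theta'_{r'}\ge\sqrt{s^*}/h$. The weight for $z$ is therefore at most $-c\sqrt{s^*}$. Fixing a small $\delta$ makes the weight for $Z$ at most a constant. \hfill$\square$

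\medskip
Write $R=R_n$. From the event of lemma \ref{lem:tube}, discard the sequences for which any of the following occurs:
\begin{itemize}
\item $Z^j-Z^i$, with $i$ neutral and $j$ not, increases by more than $KR$ over some subinterval of $[0,n]$;
\item some $S+Z^i$ increases by more than $KR$ over some subinterval;
\item $|S_n+vn|>n^{3/4}$.
\end{itemize}
The walks in the first two items have bounded steps and negative drift. The discarded probability is thus at most $Cn^2{\rm e}^{-cKR}+2{\rm e}^{-c\sqrt n}$, which is negligible when $K$ is a large constant.

On the remaining event, the time which a chain spends at a non-neutral label can be handed to the nearest neutral label in the chain, or to any neutral label if it has none. This lowers the weight by at most $MKR$. Equation (\ref{eq:LPP}) then gives $\Delta_n\le CR$. Together with the second item, it also gives $\max_{s\le n}\|{\bf A}_s\|\le{\rm e}^{CR}$.

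By the pigeonhole principle, there is an $L_n=vn+O(n^{3/4})$ such that these bounds and $L_n\le-\ln\|{\bf A}_n\|\le L_n+1$ hold together with ${\mathbb Q}$-probability at least ${\rm e}^{-CR}$. By (\ref{eq:tilt}), their ${\mathbb P}$-probability is at least ${\rm e}^{-\alpha L_n-CR}$. To prevent resetting, precede these $n$ factors by a descent to norm ${\rm e}^{-C'R}$, with $C'$ large. This has probability $u(C'R)\ge{\rm e}^{-CR}$. Thus $u(L_n)\ge{\rm e}^{-\alpha L_n-CR}$.

The function $\phi(L)=-\ln u(L)-\alpha L$ is subadditive by (\ref{eq:super}), and is locally bounded. For large $L$ we can choose $n$ with $0\le L-L_n\le L^{4/5}$, and then $\phi(L)\le CR_L+\phi(L-L_n)$. Iterating gives $\phi(L)\le CR_L$. Since $F\ge u/\langle\tau\rangle$, this proves the lower bounds in (\ref{eq:poly}) and (\ref{eq:str}). With (\ref{eq:upper}), the non-degenerate case is complete.

\section{Excluding cancellations}
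\label{sec:5}

For the upper bound in (\ref{eq:str}) we need a converse to (\ref{eq:LPP}), because a chain of large weight might be cancelled by other terms. Let $H_n$ be the largest weight of a chain of three labels, repetitions being allowed. Since $\sum_it_iZ^i_n=0$, we have $H_n\ge0$.

\begin{lemma}
\label{lem:cancel}
For large $n$ and $n^{1/3}\le R\le n^{1/2}$,
\begin{equation}
{\mathbb Q}(\Delta_n\le H_n-R)\le{\rm e}^{-cR/\ln n}.
\end{equation}
\end{lemma}

The diagonal elements may determine the factors completely, so conditioning on them could leave no randomness. We use instead the randomness in the \emph{order} of neighbouring factors.

\subsection{Reordering the factors}
\label{sec:5.1}

For a finite list of matrices from the support, let $V$ be the linear span of their products in all orders. If $\bar{\bf w}$ is one such product, then $V\subset{\cal B}\bar{\bf w}$. Choose a list, of length $l$, for which $\dim V$ is maximal. We claim that $V={\cal B}\bar{\bf w}$.

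For ${\bf a}$ in the support, both ${\bf a}V$ and $V{\bf a}$ lie in the span belonging to the list enlarged by ${\bf a}$. By maximality they are equal, so $\Gamma$ normalises $V$. In the same way ${\bf a}{\bf a}'V={\bf a}'{\bf a}V$. The subgroup $\{{\bf g}\in\Gamma:{\bf g}V=V\}$ is therefore normal, with an abelian quotient. It contains $[\Gamma,\Gamma]$, which proves the claim.

This spanning property is open among lists from the support. Call a list \emph{rich} if, up to order, it lies in a fixed small compact neighbourhood of the chosen one. For a rich list, every ${\bf x}\in{\cal B}\bar{\bf w}$ is a linear combination of the reordered products, with coefficients at most $C\|{\bf x}\|$.

Cut the $n$ factors into consecutive windows of length $l$. These are rich independently, with positive probability. Write
\begin{equation}
{\bf A}_n={\bf g}_r{\bf w}_r{\bf g}_{r-1}\cdots{\bf g}_1{\bf w}_1{\bf g}_0 ,
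\end{equation}
where ${\bf w}_i$ is the product over the $i$th rich window, and ${\bf g}_i$ is the product over a gap of $l_i\ge0$ factors.

Fix a small $\delta>0$. The probability that some collection of at most $k$ gaps has total length greater than $\delta R$ is at most $Cn^{2k}{\rm e}^{-c\delta R}$. Take $k=\lfloor c'\delta R/\ln n\rfloor$ with $c'$ small. Outside an event of probability ${\rm e}^{-c\delta R}$,
\begin{equation}
\label{eq:gaps}
\mbox{any $k$ or fewer gaps have total length at most }\delta R .
\end{equation}

Condition on everything except the order of the factors within each rich window, and assume (\ref{eq:gaps}). These orders are independent uniform permutations. We have ${\bf w}_i=({\bf I}+{\bf y}_i)\bar{\bf w}_i$, where the ${\bf y}_i\in{\cal J}$ are independent and bounded. By richness their covariances on ${\cal J}$ are uniformly positive definite. Moreover
\begin{equation}
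{\bf A}_n=P({\bf y}_1,\ldots,{\bf y}_r),
\end{equation}
where the polynomial $P$ is affine in each argument and has total degree less than $M$. Let $\sigma_i^2$ be the conditional mean of $\|{\bf A}_n\|_{\rm F}^2$ once the first $i$ permutations are also revealed. This is a martingale which ends at $\sigma_r^2=\|{\bf A}_n\|_{\rm F}^2$. In the next two subsections, constants $C$ do not depend on $\delta$, and $n$ is large.

\subsection{Estimate for the mean square}
\label{sec:5.2}

We first show that
\begin{equation}
\label{eq:mean}
\ln\sigma_0\ge S_n+H_n-C\delta R .
\end{equation}
Express each ${\bf y}_i$ in centred coordinates with unit covariance. Then $P$ is a sum of at most $Cn^M$ orthonormal monomials, whose matrix coefficients have norm at most $\sigma_0$. Thus for \emph{arbitrary} arguments in ${\cal J}$ of norm at most $K\ge1$,
\begin{equation}
\label{eq:extrap}
\|P\|\le C(nK)^M\sigma_0 .
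\end{equation}

We choose the arguments so as to remove the $N$-parts of all the factors. By (\ref{eq:factor}) and the normality of $N$, we can write $\bar{\bf w}_i{\bf g}_{i-1}={\bf n}_i{\bf C}_i$ and ${\bf g}_r={\bf C}_{r+1}{\bf n}_{r+1}$. Here ${\bf C}_i$ is the corresponding product of matrices ${\bf c}({\bf a}_s)$, and ${\bf n}_i\in N$ satisfies $\|{\bf n}_i^{\pm1}\|\le{\rm e}^{C\delta R}$ by (\ref{eq:gaps}). Given ${\bf x}_i\in{\bf I}+{\cal J}$, take ${\bf I}+{\bf y}_i={\bf x}_i{\bf n}_i^{-1}$, with an extra factor ${\bf n}_{r+1}^{-1}$ on the left when $i=r$. Then
\begin{equation}
P={\bf C}_{r+1}{\bf x}_r{\bf C}_r\cdots{\bf x}_1{\bf C}_1 .
\end{equation}
Set all but two of the ${\bf x}_i$ equal to ${\bf I}$. Linearity in the other two, together with (\ref{eq:extrap}), gives
\begin{equation}
\label{eq:two}
\|{\bf C}''{\bf x}'{\bf C}'{\bf x}{\bf C}\|\le{\rm e}^{C\delta R}\sigma_0\|{\bf x}\|\,\|{\bf x}'\|\qquad({\bf x},{\bf x}'\in{\cal B}).
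\end{equation}
Here ${\bf C},{\bf C}',{\bf C}''$ are the products of the ${\bf c}({\bf a}_s)$ before, between and after the two cuts.

For each chain $(i_0,i_1,i_2)$, fix elements ${\bf x}_*,{\bf x}'_*\in{\cal B}$ with characters $\chi_{i_1}/\chi_{i_0}$ and $\chi_{i_2}/\chi_{i_1}$, such that ${\bf x}'_*{\bf x}_*e_{i_0}\ne0$. Let ${\bf z},{\bf z}',{\bf z}''$ be the unipotent parts of ${\bf C},{\bf C}',{\bf C}''$. They commute with $T$, and they and their inverses are polynomially bounded in $n$. Choosing ${\bf x}={\bf z}{\bf x}_*{\bf z}^{-1}$ and ${\bf x}'=({\bf z}'{\bf z}){\bf x}'_*({\bf z}'{\bf z})^{-1}$ gives
\begin{equation}
{\bf C}''{\bf x}'{\bf C}'{\bf x}{\bf C}\,e_{i_0}
=\chi_{i_2}({\bf C}'')\chi_{i_1}({\bf C}')\chi_{i_0}({\bf C})\ {\bf z}''{\bf z}'{\bf z}\,{\bf x}'_*{\bf x}_*e_{i_0}.
\end{equation}
The norm of this matrix is at least $n^{-C}\exp(S_n+{\rm weight})$. By (\ref{eq:gaps}), any two switching times can be moved to the ends of two distinct rich windows while changing the weight by at most $C\delta R$. Equation (\ref{eq:two}) now proves (\ref{eq:mean}).

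\subsection{Decrease of the conditional mean square}
\label{sec:5.3}

Next we show that $\sigma_i$ cannot fall abruptly:
\begin{equation}
\label{eq:gradual}
\sigma_i\ge{\rm e}^{-C(1+l_i)}\sigma_{i-1}.
\end{equation}
Reordering the $i$th window replaces ${\bf w}_i$ by ${\bf n}{\bf w}_i$, with ${\bf n}\in N$ bounded. For $i<r$, this has the same effect as replacing ${\bf w}_{i+1}$ by ${\bf w}_{i+1}{\bf g}_i{\bf n}{\bf g}_i^{-1}$. That matrix lies in ${\cal B}\bar{\bf w}_{i+1}$, so it is a combination of reorderings of the next window with coefficients at most ${\rm e}^{C(1+l_i)}$. The next window is still averaged over in $\sigma_i$. Hence any two possible values of $\sigma_i$ differ by a factor of at most ${\rm e}^{C(1+l_i)}$, and $\sigma_{i-1}^2$ is the average of their squares. For $i=r$ the same comparison follows directly from $\|{\bf g}_r{\bf n}{\bf g}_r^{-1}\|\le{\rm e}^{C(1+l_r)}$. This proves (\ref{eq:gradual}).

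We now use hypercontractivity (theorem 10.21 of \cite{ODo14}). Suppose that a real function of independent uniform variables on a fixed finite set is a sum of terms, each depending on at most $M$ of the variables. Then its $L^4$ norm is at most a constant times its $L^2$ norm, regardless of the number of variables. Applied to the matrix elements of $P$, this shows that the conditional mean of $\|{\bf A}_n\|_{\rm F}^4$ at stage $i$ is at most $C\sigma_i^4$.

Starting from stage $i$, stop the martingale when it first falls to $\sigma_i^2/2$ or below, or at stage $r$ if it never does. The stopped value has mean $\sigma_i^2$ and second moment at most $C\sigma_i^4$. By the Paley--Zygmund inequality it exceeds $\sigma_i^2/2$ with probability at least $c$, and in that case no halving occurs. The probability of $k$ successive halvings is therefore at most $(1-c)^k$.

If there are fewer than $k$ halvings, then (\ref{eq:gradual}) and (\ref{eq:gaps}) bound their total overshoot, and
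\begin{equation}
\|{\bf A}_n\|_{\rm F}=\sigma_r\ge\sigma_0\,{\rm e}^{-Ck-C\delta R}.
\end{equation}
With (\ref{eq:mean}), this gives $\Delta_n\ge H_n-C\delta R$. Choosing $C\delta<1$ proves lemma \ref{lem:cancel}.

\subsection{Implications for a degenerate ensemble}
\label{sec:5.4}

Let $(i,k,j)$ be a chain which makes the ensemble degenerate. Since $x_i+x'_j$ vanishes on ${\cal K}$, Farkas' lemma expresses $-(x_i+x'_j)$ as a non-negative combination of the linear forms in (\ref{eq:cone}). Evaluate this identity at $x=Z_{s'}$ and $x'=Z_n-Z_{s'}$. Each form is then the weight of a chain, so
\begin{equation}
Z^i_{s'}+Z^j_n-Z^j_{s'}\ge-CH_n .
\end{equation}
Put $Y=Z^k-Z^i$. The weight of $(i,k,j)$, with switching times $s\le s'$, equals the left side of this inequality plus $Y_{s'}-Y_s$. That weight is at most $H_n$, so
\begin{equation}
Y_{s'}-Y_s\le CH_n\qquad\mbox{for all}\ 0\le s\le s'\le n .
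\end{equation}
The walk $Y$ is centred, and it has positive variance because $|\chi_k|\ne|\chi_i|$. The central limit theorem, applied to disjoint intervals of length about $R^2$, gives ${\mathbb Q}(H_n\le2R)\le C{\rm e}^{-cn/R^2}$. Taking $R=(n\ln n)^{1/3}$ and using lemma \ref{lem:cancel}, we obtain for large $n$
\begin{equation}
\fl\left\langle{\rm e}^{-\alpha\Delta_n}\right\rangle_{\mathbb Q}
\le{\rm e}^{-\alpha R}+C{\rm e}^{-cn/R^2}+{\rm e}^{-cR/\ln n}
\le\exp\left(-\frac{cn^{1/3}}{(\ln n)^{2/3}}\right).
\end{equation}
The factors have bounded inverses, so $\epsilon_n\le{\rm e}^{-L}$ requires $n\ge cL$. By (\ref{eq:tilt}),
\begin{equation}
F(L)\le C{\rm e}^{-\alpha L}\sum_{n\ge cL}\left\langle{\rm e}^{-\alpha\Delta_n}\right\rangle_{\mathbb Q}.
\end{equation}
Summation gives the upper bound in (\ref{eq:str}).

\section{Examples}
\label{sec:6}

It remains to show that both alternatives occur. Diagonal ensembles are non-degenerate, because their chains contain only one distinct label.

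For a degenerate ensemble, let $\xi$ and $\xi'$ be independent random signs, with $\frac12<{\mathbb P}(\xi=1)<1$ and $\xi'$ unbiased. For $h>0$ put
\begin{equation}
{\bf a}={\rm e}^{h\xi}\left(\begin{array}{ccc}1&h&h\\0&{\rm e}^{h\xi'}&0\\0&0&{\rm e}^{-h\xi'}\end{array}\right).
\end{equation}
The Lyapunov exponent is $h\langle\xi\rangle>0$. Taking $\xi=-1$ and alternating $\xi'$ shows that (A) holds for small $\epsilon_0$. We have
\begin{equation}
\Lambda(t)=\ln\left\langle{\rm e}^{-h(t_1+t_2+t_3)\xi}\right\rangle+\ln\cosh[h(t_2-t_3)].
\end{equation}
Hence $\alpha$ is the positive root of $\langle{\rm e}^{-\alpha h\xi}\rangle=1$, and $t=(\alpha,0,0)$ is a maximiser. All three labels are neutral, and $W$ consists of the vectors $(0,w,-w)$.

A commutator of two factors with opposite $\xi'$ has non-zero $(1,2)$ and $(1,3)$ elements, and conjugation rescales these by different amounts. Thus ${\cal J}$ consists of all matrices supported on those two positions, and the given basis already has the form required in section \ref{sec:4.1}. Both $(2,1)$ and $(3,1)$ are chains, and their constraints in (\ref{eq:cone}) read $w\le0$ and $-w\le0$. They are therefore rigid, and the chain $(2,1,1)$ makes the ensemble degenerate. This completes the proof of theorem \ref{th:3}.

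Since $h$ is arbitrary, (\ref{eq:WG}) can fail for four matrices as close to the identity as we wish.

\section{Conclusions}
\label{sec:7}

The form (\ref{eq:WG}) is not a general law for bounded invertible factors, although nothing here contradicts the calculation in \cite{Wil+18} for an isotropic flow. For irreducible ensembles, and up to a factor $L^{-\kappa}$ with any $\kappa>1$, the possible tails are exactly the admissible functions. Four $3\times3$ matrices suffice to produce all of them. For triangular ensembles the correction is either polynomially bounded or $\exp(-L^{1/3+o(1)})$.

Several questions remain open. We do not know whether finitely many $2\times2$ matrices suffice in theorem \ref{th:2}. In the non-degenerate triangular case we have only bounded the correction between two powers of $L$, and have not identified an exponent $\mu$. Finally, the logarithm in (\ref{eq:str}) comes from the crude treatment of long gaps in (\ref{eq:gaps}), and we expect that it can be removed.

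\end{document}
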